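\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{prope}{Property}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{SlateSpan: Model-Free Learning with Slate Actions,\\
with Samples Polynomial in the User's Choice Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent that repeatedly shows a slate of at most $N$ out of $K$ items to a user whose choice model is unknown. We assume only that the user maximises a random utility. We give one learner, \texttt{SlateSpan}, that recovers the choice probabilities of all slates to accuracy $\epsilon$ for every such user. Its number of samples is polynomial in $K$, in $1/\epsilon$ and in the user's \emph{choice dimension}, the dimension needed to approximate the choice events in mean square. The learner knows neither this dimension nor any features, and the approximation error need not shrink as the dimension grows. Conversely, on each user, every learner that is correct for all users pays for the $L^1$ version of the same dimension. It follows that quasi-polynomially many samples suffice for users simulated by unknown bounded-depth circuits, for hidden-Markov browsers, for Gaussian mixed logits, and for their mixtures and subpopulations. The general bound available before was $K^{\tilde O(\sqrt N)}$. The guarantees extend to online reinforcement learning in slate-MDPs. They concern samples, not running time.
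\end{abstract}

\section{Introduction}
\label{sec:intro}

A recommender system acts by choosing a \emph{slate}, a set of up to $N$ items from a catalog of size $K$. The item that the user picks affects both the present cost and the rest of the session, so the problem is a Markov Decision Process (MDP) \cite{shani} with about $\binom KN$ actions per state.

SlateQ \cite{slateq} reduces the slate values to item values, provided that the user's choice model is given. SlateFree \cite{slatefree} aims to do without this model. It learns item values directly and is supported by experiments, but comes with no convergence guarantee. The question behind that work is how many interactions are needed when the choice model is not known.

Some assumption is unavoidable, since a user who reacts differently to one secret slate forces the agent to try a constant fraction of all slates. The classical assumption is the \emph{random utility model} \cite{block}: at each step the user draws a ranking from an arbitrary distribution and takes the best available option. It covers logit, probit, Markov chain choice, their mixtures, and the first two test users of \cite{slatefree}. For this class the best published approach observes all slates of size about $\sqrt N$, at a cost of $K^{\tilde O(\sqrt N)}$ samples \cite{small,mnl}. Faster learners are designed for one parametric family and rely on the user belonging to it.

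\textbf{Our contribution.} We show that the agent does not need to know the family. We attach to each user $\mu$ a \emph{choice dimension} $d_2(\mu,\eta)$. It is the dimension of a linear space that approximates the events ``item $i$ is chosen from slate $\omega$'' with mean square error $\eta$.

(i) One learner is $\epsilon$-accurate on all slates for every random utility user, and stops after $\poly(K,1/\epsilon,d_2(\mu,\eta))$ samples, where $\eta=\epsilon/(32N^3)$ (Theorem~\ref{th:learn}). Its stopping rule checks accuracy on the data, so it stays correct when the dimension is large.

(ii) Any learner that is correct for all users needs, on each particular $\mu$, about $d_1(\mu,4\epsilon)/K$ samples or more. Here $d_1$ is the same dimension with mean absolute error (Theorem~\ref{th:lower}).

(iii) The dimension is quasi-polynomial for several broad families, including every user that a bounded-depth circuit of polynomial size can simulate. It is $\exp(K^{o(1)})$ for every mixed logit with sub-Gaussian tastes of bounded scale, under arbitrary dependence between items (Theorem~\ref{th:users}).

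(iv) The same dependence on the dimension holds for online learning in slate-MDPs (Theorem~\ref{th:rl}).

The important point in (i) is that $\eta$ does not depend on the dimension. Linear extrapolation in dimension $d$ amplifies approximation error by about $\sqrt d$, and for general linear bandits this cannot be avoided with polynomially many samples, even with known features \cite{du,lsw}. Such a loss would make (iii) useless, because there the dimension is far larger than $1/\eta$. We avoid it by turning mean square approximations into inequalities that hold for every single ranking.

We do not determine the largest possible choice dimension, so the worst case over all random utility users remains open. We also do not close the gap between $d_1$ and $d_2$. The learner uses exponential computation, and our exponents are not optimised.

Section~\ref{sec:mdp} proves the decomposition and the lower bound. Section~\ref{sec:rl} gives the learner and its use in slate-MDPs. Section~\ref{sec:users} evaluates the dimension on families of users.

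\textbf{Related literature.} The logit model can be learned efficiently, both in the bandit setting \cite{agrawal} and on all slates \cite{mnl}. For general random utility models, Chierichetti et al.\ \cite{small} show that slates of square-root size are necessary and sufficient to predict all choices. Their lower bound concerns the size of the slates shown, not their number. A neighbouring worst-case problem is agnostic learning of disjunctions, for which \cite{dkr} obtain $2^{\tilde O(n^{1/3})}$.

Our proof combines several known ideas. The passage from a mean square approximation to a pointwise bound is from Bazzi's theorem on bounded independence \cite{bazzi}, in the simplified form of \cite{razborov}. There the distribution is uniform and the features are known monomials. Here both have to be discovered. Pointwise bounds also serve as certificates in testable learning \cite{gkk}. Our bases are a variant of barycentric spanners \cite{ak}, and we correct the hypothesis by multiplicative weights, as in private query release \cite{hr,ghru}. Query learning under an \emph{exact} rank bound is known for weighted automata \cite{beimel} and for sequence distributions \cite{liu}. The lower bound uses $L^1$ duality in the manner of \cite{dftww}, and the step to MDPs follows R-max \cite{rmax}.

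\section{Decomposition of slate-MDPs with random utility users}
\label{sec:mdp}

Let $\K=\{1,\dots,K\}$ and $\K_0=\K\cup\{0\}$, where $0$ stands for rejecting the slate. We assume $2\le N\le K$ and $0<\epsilon<1$.

\begin{defi}
A \emph{user} is a probability distribution $\mu$ on the strict rankings $\succ$ of $\K_0$. When shown a slate $\omega\subseteq\K$, the user draws a fresh ranking and chooses its top element in $\omega\cup\{0\}$. Only this choice is observed. Its law is written $p_\mu(\cdot\,|\,\omega)$.
\end{defi}

In a slate-MDP each state $s$ of a finite set $\mathcal S$ has its own user $\mu_s$. It also has a known family $\mathcal A(s)$ of slates of size at most $N$, for instance those of size exactly $N$. As in \cite{slateq}, the choice $i$ determines an observed cost $c(s,i)\in[0,1]$ and the law $P(\cdot|s,i)$ of the next state. With discount $\lambda\in(0,1)$, the optimal values satisfy
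\[
V^*(s)=\min_{\omega\in\mathcal A(s)}\sum_{i\in\omega\cup\{0\}}p_{\mu_s}(i|\omega)\,Q^*(s,i),
\qquad Q^*(s,i)=c(s,i)+\lambda\sum_{s'}P(s'|s,i)V^*(s').
\]
The only object of combinatorial size to be learned is $p_{\mu_s}$, so we fix one state until Theorem~\ref{th:rl}. We call an estimate \emph{$\epsilon$-accurate} if it is within total variation distance $\epsilon$ of $p_\mu(\cdot|\omega)$ for every $|\omega|\le N$.

\subsection{Choice events and choice dimension}

For $i\in\omega\cup\{0\}$, let $f_{i,\omega}$ be the function of the ranking that equals $1$ if $i$ is chosen from $\omega$, and $0$ otherwise. Thus $\E_\mu f_{i,\omega}=p_\mu(i|\omega)$. For every ranking and every item $j\ne i$,
\begin{equation}
\label{eq:alg}
f_{i,\omega}\,f_{i,\omega'}=f_{i,\omega\cup\omega'},
\qquad
\mathbf 1(j\succ i)\,f_{i,\omega}=f_{i,\omega}-f_{i,\omega\cup\{j\}}.
\end{equation}
By the first identity, the inner product of two choice events is observable: we show the union of the two slates. Let $\F_i$ be the family of slates with $|\omega|\le N$ and $i\in\omega\cup\{0\}$. Its smallest member is $o_i=\{i\}\setminus\{0\}$.

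\begin{defi}
\label{def:dim}
For $q\in\{1,2\}$, the \emph{choice dimension} $d_q(\mu,\eta)$ is the least $r$ with the following property. For each $i\in\K_0$ there is a linear space $V_i$ of real functions of the ranking, with $\dim V_i\le r$, such that
\[
\min_{v\in V_i}\E_\mu|f_{i,\omega}-v|^q\le\eta\qquad\text{for all }\omega\in\F_i .
\]
\end{defi}

We prove the next two properties in the Appendix.

\begin{prope}
\label{pr:closure}
(a) If the ranking is a random variable on a larger probability space, then allowing $V_i$ to consist of square-integrable variables on that space does not change $d_2$.

(b) If $\mu$ is a mixture of $\mu_1,\dots,\mu_M$, then $d_2(\mu,\eta)\le\sum_t d_2(\mu_t,\eta)$.

(c) If $\mu\le M\mu'+\gamma\mu''$ for users $\mu',\mu''$, then $d_2(\mu,M\eta+\gamma)\le d_2(\mu',\eta)$.
\end{prope}

Part (c) covers any subpopulation of $\mu'$ of mass at least $1/M$. It also covers any user within total variation distance $\gamma$ of $\mu'$.

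\begin{prope}
\label{pr:half}
There is an absolute constant $c_0>0$ such that the following holds for any two users $\mu,\hat\mu$. If $|p_\mu(i|\omega)-p_{\hat\mu}(i|\omega)|\le\beta$ for all $i$ and all $|\omega|\le\lfloor N/2\rfloor$, then this difference is at most $2(\beta+2e^{-N/8})^{c_0}$ for all $i$ and all $|\omega|\le N$.
\end{prope}

\subsection{Decomposed choice probabilities}

We now take a known hypothesis $\hat\mu$ and derive from it a short list of slates on which to test it. Fix $0<\eta\le1/4$ and an integer $m\ge1$. Let $\F_i^-$ consist of the members of $\F_i$ of size at most $N-1$. For $B\subseteq\F_i^-$, let
\[
\hat G_B=\big[\,p_{\hat\mu}(i\,|\,b\cup b')\,\big]_{b,b'\in B}.
\]
This is the Gram matrix of $(f_{i,b})_{b\in B}$ in $L^2(\hat\mu)$. The empty determinant equals $1$.

\begin{defi}
\label{def:basis}
An \emph{$m$-basis} of $\hat\mu$ at $i$ is a set $B_i$ maximising $(8\eta)^{-|B|}\det\hat G_B$ over all $B\subseteq\F_i^-$ with $|B|\le m$. Put
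\[
B_i^+=\{o_i\}\cup B_i\cup\{b\cup\{j\}:\ b\in B_i,\ j\in\K\}.
\]
The \emph{tests} are the pairs $(i,a\cup a')$ with $i\in\K_0$ and $a,a'\in B_i^+$.
\end{defi}

There are at most $(K+1)(1+m(K+1))^2$ tests, and their slates have size at most $2N$.

\begin{lem}
\label{lem:basis}
We have $\det\hat G_{B_i}\ge(8\eta)^{|B_i|}$. If $|B_i|<m$, then for each $\omega\in\F_i^-$ there is $h=\sum_{b\in B_i}c_bf_{i,b}$ with all $|c_b|\le1$ and $\E_{\hat\mu}(f_{i,\omega}-h)^2\le8\eta$.
\end{lem}

\textit{Proof.} Comparison with $B=\emptyset$ gives the first claim. In particular the $f_{i,b}$ are linearly independent. The second claim is trivial for $\omega\in B_i$. Otherwise let $h$ be the orthogonal projection of $f_{i,\omega}$ on their span. Adding $\omega$ to $B_i$ multiplies the Gram determinant by $\E_{\hat\mu}(f_{i,\omega}-h)^2$, so by maximality this is at most $8\eta$. Replacing $f_{i,b}$ by $h$ multiplies the determinant by $c_b^2$. Replacing it by $f_{i,\omega}$ gives at least as much, since projection does not increase volume. Hence $c_b^2\le1$. \qed

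\begin{theo}
\label{th:dec} \textbf{[SlateSpan decomposition]}
Suppose that $|B_i|<m$ for all $i\in\K_0$. Let $\mu$ be any user with $|p_\mu(i|\tau)-p_{\hat\mu}(i|\tau)|\le\eta/m^2$ for every test $(i,\tau)$. Then $p_{\hat\mu}$ is $24N^3\eta$-accurate for $\mu$.
\end{theo}

\textit{Proof.} Fix $i$ and $\omega\in\F_i$, and drop the index $i$ from $f$. Build $\omega$ one item at a time: $\omega_0=o_i$, $\omega_l=\omega_{l-1}\cup\{j_l\}$ and $\omega_L=\omega$, with $L\le N$. By (\ref{eq:alg}),
\[
f_\omega=f_{\omega_0}-\sum_{l=1}^L\mathbf 1(j_l\succ i)\,f_{\omega_{l-1}}.
\]
Each $\omega_{l-1}$ lies in $\F_i^-$. Let $h_l$ be the approximation of $f_{\omega_{l-1}}$ from Lemma~\ref{lem:basis}, and set
\[
g=f_{\omega_0}-\sum_{l=1}^L\mathbf 1(j_l\succ i)\,h_l .
\]
The triangle inequality in $L^2(\hat\mu)$ gives $\E_{\hat\mu}(g-f_\omega)^2\le8N^2\eta$.

On a ranking with $f_\omega=1$, all the indicators vanish and $f_{\omega_0}=1$, so $g=1$. Thus $gf_\omega=f_\omega$, and for \emph{every} ranking
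\begin{equation}
\label{eq:sq}
g^2=f_\omega+(g-f_\omega)^2\ \ge\ f_\omega .
\end{equation}
By (\ref{eq:alg}), $g$ is a linear combination of the $f_a$ with $a\in B_i^+$. Its absolute coefficients sum to at most $1+2N(m-1)\le2Nm$. So $g^2$ is a combination of tested events with absolute coefficients summing to at most $4N^2m^2$. We apply (\ref{eq:sq}) first under $\mu$ and then under $\hat\mu$:
\[
p_\mu(i|\omega)\le\E_\mu g^2\le\E_{\hat\mu}g^2+4N^2\eta\le p_{\hat\mu}(i|\omega)+12N^2\eta .
\]
The total variation distance is the sum of the positive parts of $p_\mu(i|\omega)-p_{\hat\mu}(i|\omega)$. There are at most $N+1\le2N$ outcomes $i$. \qed

Theorem~\ref{th:dec} assumes nothing about the dimension of $\mu$. The dimension enters only through the next lemma, which shows that a hypothesis with a large basis cannot pass its tests.

\begin{lem}
\label{lem:size}
Suppose that $|B_i|=m$ for some $i$, and that $\mu$ and $\hat\mu$ agree within $\eta/m^2$ on all tests. Then $m\le d_2(\mu,\eta)\log_2\frac1{2\eta}$.
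\end{lem}

\textit{Proof.} Let $r=d_2(\mu,\eta)$. We may assume $m>r$. Write $\hat G=\hat G_{B_i}$, and let $G$ be the Gram matrix of the same functions in $L^2(\mu)$. All entries are tested, so $\|\hat G-G\|\le\eta$ in operator norm.

Split each function into its projection on $V_i$ in $L^2(\mu)$ and the remainder. This gives $G=G'+G''$ with both terms positive semidefinite, $\operatorname{rank}G'\le r$ and $\tr G''\le\eta m$. Let $\Pi$ be the orthogonal projector onto an $(m-r)$-dimensional subspace of $\ker G'$. Then
\[
\tr(\Pi\hat G)=\tr(\Pi G'')+\tr(\Pi(\hat G-G))\le2\eta m .
\]
Put $W=(I-\Pi)+\Pi/(2\eta)$. Since $\tr\hat G\le m$, we have $\tr(W\hat G)\le2m$. The arithmetic--geometric mean inequality for the eigenvalues of $W^{1/2}\hat GW^{1/2}$ gives $\det W\det\hat G\le2^m$. With Lemma~\ref{lem:basis},
\[
(8\eta)^m\le\det\hat G\le2^m(2\eta)^{m-r},
\]
that is, $2^m\le(2\eta)^{-r}$. \qed

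\subsection{A lower bound for every user}

A dimension of this kind is necessary on each individual user.

\begin{theo}
\label{th:lower} \textbf{[Necessity of the dimension]}
Consider an adaptive learner that may show slates of any size. Suppose that for every user it returns an $\epsilon$-accurate estimate with probability at least $0.9$. If on the user $\mu$ it stops within $T$ samples with probability at least $0.9$, then
\[
T\ge\frac{d_1(\mu,4\epsilon)-1}{K+1}.
\]
\end{theo}

\textit{Proof.} Let $n(\omega)$ be the expected number of times that $\omega$ is shown among the first $T$ samples under $\mu$. Let $\Pi_\omega$ be conditional expectation in $L^2(\mu)$ given the choice from $\omega$. It is an orthogonal projector of rank at most $K+1$. Hence $A=\sum_\omega n(\omega)\Pi_\omega$ is positive semidefinite with trace at most $(K+1)T$. Let $V$ be spanned by the constants and by the eigenvectors of $A$ with eigenvalue above $1$. Then $\dim V\le1+(K+1)T$.

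Take $g\perp V$ with $|g|\le1/2$. Then $\mu'=(1+g)\mu$ is a user, and its choice from $\omega$ has density $1+\Pi_\omega g$ relative to that of $\mu$. For $t\ge-1/2$ we have $-\log(1+t)\le-t+t^2$. By the chain rule, the Kullback--Leibler divergence between the runs under $\mu$ and $\mu'$, truncated at $T$ samples, is at most
\[
\sum_\omega n(\omega)\|\Pi_\omega g\|^2=\langle g,Ag\rangle\le\|g\|^2\le1/4 .
\]
By Pinsker's inequality these runs are at total variation distance below $0.36$.

Consider the event that the learner stops within $T$ samples and is $\epsilon$-accurate for $\mu$. It has probability at least $0.8$ under $\mu$, hence above $0.4$ under $\mu'$. So some output is $\epsilon$-accurate for both users, and $|\langle g,f_{i,\omega}\rangle|\le2\epsilon$ for all $i$ and all $\omega\in\F_i$. By duality,
\[
\min_{v\in V}\E_\mu|f_{i,\omega}-v|=\max\{\langle g,f_{i,\omega}\rangle:\ g\perp V,\ |g|\le1\}\le4\epsilon .
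\]
Therefore $d_1(\mu,4\epsilon)\le\dim V$. \qed

\section{Decomposed learning for slate actions}
\label{sec:rl}

The learner keeps a hypothesis, runs its tests, and corrects it when one fails. Its inputs are $K,N,\epsilon$ and a confidence level $\delta$. Set $\eta=\epsilon/(32N^3)$ and, for $m\ge1$,
\[
\xi_m=\frac{\eta}{m^2},\qquad
R_m=1+\Big\lfloor\frac{2\log((K+1)!)}{\xi_m^2}\Big\rfloor,\qquad
J_m=R_m(K+1)(1+m(K+1))^2,
\]
together with $n_m=\lceil8\xi_m^{-2}\log(4mJ_m/\delta)\rceil$.

\textbf{SlateSpan updates.} For $m=1,2,4,\dots$, start from the uniform distribution $\hat\mu$ on rankings and run at most $R_m$ rounds of the following steps.
\begin{enumerate}
\item Compute an $m$-basis $B_i$ of $\hat\mu$ for each $i\in\K_0$.
\item For each test $(i,\tau)$, show $\tau$ to the user $n_m$ times and record the frequency $\tilde p(i|\tau)$ of $i$.
\item If some test has $|\tilde p(i|\tau)-p_{\hat\mu}(i|\tau)|>3\xi_m/4$, let $\chi\in\{-1,1\}$ be the sign of this difference. Multiply $\hat\mu$ by $\exp(2\xi_m\chi f_{i,\tau})$, normalise, and start the next round.
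\item Otherwise, return $\hat\mu$ if all $|B_i|<m$, and pass to the next $m$ if not.
\end{enumerate}

\begin{theo}
\label{th:learn} \textbf{[SlateSpan]}
Let $\mu$ be any user and let $r=d_2(\mu,\epsilon/(32N^3))$. With probability at least $1-\delta$, \texttt{SlateSpan} returns an $\epsilon$-accurate user $\hat\mu$ after
\[
\tilde O\big(K^4N^{12}\,r^{10}/\epsilon^4\big)
\]
samples, on slates of size at most $2N$. Here $\tilde O$ hides a polynomial in $\log(Kr/(\epsilon\delta))$.
\end{theo}

\textit{Proof.} Stage $m$ computes at most $J_m$ frequencies, each from fresh samples. By Hoeffding's inequality each errs by more than $\xi_m/4$ with probability at most $\delta/(2mJ_m)$. Summing over the stages, all frequencies are within $\xi_m/4$ with probability at least $1-\delta$. We work on this event.

At an update in step 3 we have $\chi\,(\E_\mu f_{i,\tau}-\E_{\hat\mu}f_{i,\tau})\ge\xi_m/2$. By Hoeffding's lemma, the change in $\mathrm{KL}(\mu\|\hat\mu)$ is
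\[
-2\xi_m\chi\,\E_\mu f_{i,\tau}+\log\E_{\hat\mu}e^{2\xi_m\chi f_{i,\tau}}
\le-\xi_m^2+\frac{(2\xi_m)^2}{8}=-\frac{\xi_m^2}{2}.
\]
The divergence is nonnegative and starts at no more than $\log((K+1)!)$. So there are fewer than $R_m$ updates, and each stage reaches step 4.

At that point $\mu$ and $\hat\mu$ agree within $\xi_m$ on all tests. If all $|B_i|<m$, the output is $\epsilon$-accurate by Theorem~\ref{th:dec}. If not, Lemma~\ref{lem:size} gives $m\le r\log_2\frac1{2\eta}$. The learner therefore stops at a stage with $m\le2r\log_2\frac1{2\eta}$. Stage $m$ uses at most $J_mn_m=\tilde O(K^4m^{10}/\eta^4)$ samples, and the bound follows. \qed

\textbf{Exploring with at most $N$ items.} The learner needs to show slates with fewer than $N$ items, but the larger slates can be avoided.

\begin{cor}
\label{cor:N}
There is an absolute constant $C$ such that an $\epsilon$-accurate estimate can be obtained, with probability $1-\delta$, from slates of size at most $N$. If $N\ge C\log(2/\epsilon)$, the number of samples is polynomial in $K$, $1/\epsilon$, $\log(1/\delta)$ and $d_2(\mu,(\epsilon/N)^C)$. Otherwise it is $K^{O(\log(2/\epsilon))}\log(2/\delta)$.
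\end{cor}

\textit{Proof.} In the first case run \texttt{SlateSpan} with slate size $\lfloor N/2\rfloor$ and accuracy $\beta=\frac12(\epsilon/(2N+2))^{1/c_0}$. Reducing $N$ does not increase $d_2$. For large $C$ we have $2e^{-N/8}\le\beta$. Property~\ref{pr:half} then bounds the error of each choice probability by $\epsilon/(N+1)$. In the second case, sample each of the at most $(K+1)^N$ slates directly. \qed

\textbf{Finding the best policy.} We return to the slate-MDP, with $\mu_s$, $c$ and $P$ all unknown. An episode ends after each step with probability $1-\lambda$, so its mean length is $H=1/(1-\lambda)$. The initial states are arbitrary and there is no simulator. The regret of an episode is its total cost minus $V^*$ at its initial state.

\begin{theo}
\label{th:rl} \textbf{[SlateSpan-MDP]}
Let $r=\max_sd_2(\mu_s,\epsilon/(256N^3H^2))$. There is an agent, which does not know $r$ and explores with slates of size at most $2N$, whose expected regret over any number $T$ of episodes is at most
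\[
\epsilon T+\poly(|\mathcal S|,K,H,1/\epsilon,r).
\]
\end{theo}

\textit{Proof.} Put $\epsilon_1=\epsilon/(8H^2)$, $\beta=\epsilon_1/(N+2)$ and $\delta=\epsilon/(4H|\mathcal S|)$. Each state $s$ has its own routine. The routine runs \texttt{SlateSpan} with parameters $\epsilon_1,\delta$. It then shows each slate $o_i$ a further $O(\beta^{-3}(|\mathcal S|+\log(K/\delta)))$ times, and records the cost and next state whenever $i$ is chosen.

By Chernoff's bound and the standard bound for empirical distributions, the following holds with probability $1-\delta$. For every $i$ with $p_{\mu_s}(i|o_i)>\beta$, the cost $c(s,i)$ is observed and $P(\cdot|s,i)$ is estimated within total variation $\beta$. Unobserved costs in $[0,1]$ and transitions are filled in arbitrarily. Since $p_{\mu_s}(i|\omega)\le p_{\mu_s}(i|o_i)$, the estimated joint law of cost and next state has error at most $\epsilon_1+(N+1)\beta+\beta=2\epsilon_1$ for all $|\omega|\le N$. So with probability $1-2\delta$ the routine \emph{finishes correctly} within $T_s$ samples, where $T_s$ is polynomial in the stated parameters.

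Before each episode the agent computes an optimal stationary policy $\hat\pi$ for the estimated MDP, stopped at no further cost on reaching an unfinished state. It follows $\hat\pi$. If it reaches an unfinished state, it takes one sample for the routine there and acts arbitrarily afterwards.

Let $\mathcal G_t$ be the event that, at the start of episode $t$, all finished routines are correct and each unfinished one has fewer than $T_s$ samples. It fails with probability at most $2\delta|\mathcal S|=\epsilon/(2H)$. On $\mathcal G_t$, let $U_\pi$ and $\hat U_\pi$ be the true and estimated stopped values of a stationary policy $\pi$. They lie in $[0,H]$, and the Bellman equations give
\[
\|U_\pi-\hat U_\pi\|_\infty\le2\epsilon_1H+\lambda\|U_\pi-\hat U_\pi\|_\infty,
\qquad\text{so}\qquad\|U_\pi-\hat U_\pi\|_\infty\le\epsilon/4 .
\]
Costs are nonnegative, so for an optimal policy $\pi^*$ we get $U_{\hat\pi}\le U_{\pi^*}+\epsilon/2\le V^*+\epsilon/2$. The conditional regret of the episode is thus at most $\epsilon/2$ plus $H$ times the probability of taking a sample. At most $\sum_sT_s$ episodes satisfy $\mathcal G_t$ and take a sample. Outside $\mathcal G_t$ the conditional regret is at most $H$. The total is at most $\epsilon T+H\sum_sT_s$. \qed

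The same proof works with the learner of Corollary~\ref{cor:N} and its sample bound. The agent then never shows more than $N$ items.

\section{Evaluation on user models}
\label{sec:users}

We now bound the choice dimension of four families. The learner is the same for all of them and is told nothing of their description.
\begin{enumerate}
\item[User-1] (\emph{Types.}) The distribution $\mu$ is supported on $M$ rankings.
\item[User-2] (\emph{Shallow simulator.}) All comparisons $\mathbf 1(i\succ j)$ are computed from independent fair bits by a circuit of depth $D$ and size $M$, inputs included. The gates are AND and OR of unbounded fan-in, and negations are free.
\item[User-3] (\emph{Hidden-Markov browser.}) A Markov chain $X_1,\dots,X_M$, possibly time-inhomogeneous, moves on at most $M$ states. Each state has a label in $\K_0$ or no label, and $X_M$ has label $0$. Options are ranked by first appearance, with unseen items last. This extends the Markov chain choice model \cite{bgg}, for walks of bounded length, to users with hidden memory.
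\item[User-4] (\emph{Mixed logit} \cite{mt}.) Option $j$ has utility $u_j$ plus independent standard Gumbel noise. The random vector $u$ has an arbitrary joint law, subject to $\mathbb P[|u_j-\bar u_j|>t]\le2e^{-t^2/(2\sigma^2)}$ for all $j$ and $t>0$, with some constants $\bar u_j$ and $\sigma\ge1$.
\end{enumerate}
Table look-ups with addresses of logarithmic length, additions of two fixed-point numbers, comparisons, and maxima of any number of terms all have circuits of constant depth and polynomial size. So User-2 includes any simulator with a bounded number of layers of these operations. Examples are sparse factor models with arbitrary independent finite-precision factors, and elimination by aspects \cite{tversky} with finite-precision random priorities.

\begin{theo}
\label{th:users} \textbf{[Choice dimension of user models]}
Let $0<\eta\le1/4$ and $M\ge2$. Then $\log d_2(\mu,\eta)$ has the following upper bounds.
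\begin{center}
\begin{tabular}{ll}
\hline
any user & $O(\sqrt{N\log(1/\eta)}\,\log K)$\\
User-1 & $\log M$\\
User-2 & $O(\log M)^{D+1}\log(1/\eta)$\\
User-3 & $O(\log^6(M/\eta))$\\
User-4 & $\exp\big(O(\sigma\sqrt{\log(K/\eta)})\big)$\\
User-4 with $u$ Gaussian and all $\operatorname{Var}u_j\le\sigma^2$ & $O(\sigma^2\log^5(K/\eta))$\\
\hline
\end{tabular}
\end{center}
\end{theo}

Together with Property~\ref{pr:closure} and Corollary~\ref{cor:N}, this gives the following.

\begin{cor}
\label{cor:quasi}
Let $D$ be constant, and let $\log M$ and $\sigma$ be polylogarithmic in $K$. Take any mixture of $M$ users of types 1, 2, 3 and Gaussian type 4, and any subpopulation of it of mass at least $1/M$. The resulting user is learned to accuracy $\epsilon$, with probability $0.99$, from $\exp(\polylog(K/\epsilon))$ samples on slates of size at most $N$. For fixed $\epsilon$, every User-4 with $\sigma=o(\sqrt{\log K})$ is learned from $\exp(K^{o(1)})$ samples.
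\end{cor}

For $N=K$, these bounds replace $\exp(\tilde O(\sqrt K))$. We prove Theorem~\ref{th:users} in parts A--D, using Property~\ref{pr:closure}(a) throughout.

\textit{A. Any user, and types.} The event $f_{i,\omega}$ is the AND of at most $N$ of the $K$ variables $\mathbf 1(i\succ j)$. Such an AND is approximated pointwise within $\sqrt\eta$ by a polynomial of degree $O(\sqrt{N\log(1/\eta)})$ \cite{bcwz}. We let $V_i$ be all polynomials of this degree. This recovers the known general bound. For User-1 the whole space $L^2(\mu)$ has dimension at most $M$.

\textit{B. Shallow simulators.} We use Tal's sharpening \cite{tal} of the theorem of Linial, Mansour and Nisan \cite{lmn}. It states that a Boolean function computed by a circuit of depth $D'$ and size $M'$ has Fourier weight at most $2\cdot2^{-k/O(\log M')^{D'-1}}$ on degrees $k$ and above. Each $f_{i,\omega}$ has depth $D+1$ and size $M+1$. So it is within mean square error $\eta$ of a polynomial of degree $k=O(\log M)^D\log(1/\eta)$ in the hidden bits. These polynomials span a space of dimension at most $(M+1)^k$.

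\textit{C. Hidden-Markov browsers.} We sample the trajectory by bisection. Draw $X_1$, then $X_M$, and then recursively the midpoint of each interval given its two ends. Each draw uses its own string of $b=\lceil\log_2(2M^2/\eta)\rceil$ fair bits. Rounding the conditional laws to multiples of $2^{-b}$ changes the trajectory by at most $M^22^{-b}\le\eta/2$ in total variation.

In this sampler each $X_t$ depends on $O(\log M)$ fixed strings, hence on $w=O(\log^2(M/\eta))$ bits. Any condition on $X_t$ is then a CNF with at most $2^w$ clauses. Option $i$ is chosen from $\omega$ exactly when some $X_t$ has label $i$ and no earlier state has a label in $\omega\cup\{0\}$. This is a circuit of depth $3$ and size $2^{O(w)}$ on $Mb$ bits. By Tal's bound, degree $O(w^2\log(1/\eta))$ gives error $\eta/2$. Counting monomials and applying Property~\ref{pr:closure}(c) proves the claim.

\textit{D. Mixed logits.} The user ranks the options by increasing $E_je^{-u_j}$, where the $E_j$ are independent standard exponential variables. Fix $i$. Given $u$ and $t=\log E_i$, the indicators $\mathbf 1(i\succ j)$ are independent with means $q_j=\exp(-e^{t+u_j-u_i})$. Put $y_j=\mathbf 1(i\succ j)-q_j$, and write $y_I,q_I$ for products over $I$. With $J=(\omega\cup\{0\})\setminus\{i\}$,
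\[
f_{i,\omega}=\prod_{j\in J}(q_j+y_j)=\sum_{I\subseteq J}y_I\,q_{J\setminus I}.
\]
The terms are conditionally orthogonal. Let $Z$ count the $j\in J$ with $j\succ i$. The part with $|I|>k$ has conditional mean square
\[
\sum_{|I|>k}q_{J\setminus I}^2\prod_{j\in I}q_j(1-q_j)
=q_J\,\mathbb P[Z>k\,|\,u,t]
\le2^{-k}\prod_{j\in J}q_j(2-q_j)\le2^{-k},
\]
by Markov's inequality for $2^Z$.

Take $k=\lceil\log_2(4/\eta)\rceil$ and $\zeta=\sqrt\eta/(2(N+1)^k)$, so that $\log(1/\zeta)=O(\log^2(K/\eta))$. Suppose that a space $W$ approximates every product $q_A$ within $\zeta$ in $L^2$ norm. At most $(N+1)^k$ terms remain, and $|y_I|\le1$. So the span of $\{y_Iw:|I|\le k,\ w\in W\}$ shows that
\[
d_2(\mu,\eta)\le(K+1)^k\dim W.
\]

Write $q_A=e^{-\Lambda}$ with $\Lambda=\sum_{j\in A}e^{t+u_j-u_i}$. We have $|\partial_tq_A|\le1$ and $\mathbb P[|t|>L]\le2e^{-L}$. Round $t$ to a grid of mesh $\zeta/4$ in $[-L,L]$, with $L=\log(32/\zeta^2)$. This costs at most $\zeta/2$ in norm and a factor $O(L/\zeta)$ in dimension. Since $t$ is independent of $u$, it remains to approximate $q_A$ within $\zeta/2$ as a function of $u$, for fixed $t$.

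\emph{Gaussian tastes.} Write $u_j-u_i$ as a constant plus $\langle a_j,z\rangle$, with $z$ standard Gaussian in $\mathbb R^{K+1}$ and $|a_j|\le2\sigma$. The tensors of derivatives in $z$ satisfy $\|\nabla^\ell\Lambda\|\le(2\sigma)^\ell\Lambda$ in Hilbert--Schmidt norm. The chain rule, summed over partitions $\mathcal P$ of $\{1,\dots,\ell\}$, gives
\[
\|\nabla^\ell q_A\|\le(2\sigma)^\ell\sum_{\mathcal P}\Lambda^{|\mathcal P|}e^{-\Lambda}
\le(2\sigma)^\ell\sum_{\mathcal P}|\mathcal P|!\le(2\sigma\ell)^\ell .
\]
If $F_n$ is the Hermite component of $q_A$ of degree $n$, then $\E\|\nabla^\ell q_A\|^2=\sum_nn(n-1)\cdots(n-\ell+1)\E F_n^2$. So the mean square above degree $\Delta=\ell+\lceil16\sigma^2\ell^2\rceil$ is at most $4^{-\ell}$. Take $\ell=\lceil\log_2(2/\zeta)\rceil$. Polynomials of degree $\Delta$ in $z$ have dimension at most $(K+2)^\Delta$, which gives the last row of the table.

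\emph{Arbitrary dependence.} Let $B=\sigma\sqrt{2\log(4(K+1)/\eta)}$. Outside an event of probability $\eta/2$, all $|u_j-\bar u_j|\le B$. By Property~\ref{pr:closure}(c) we may condition on this and aim for error $\eta/2$. For nonempty $A$ we then have $\Lambda=a\rho$, with a constant $a>0$ and $\rho\in[e^{-2B},e^{2B}]$. Here $\rho$ is a linear combination of the $K$ functions $e^{u_j-u_i}$.

A function analytic and bounded by $1$ in the Bernstein ellipse of an interval with parameter $\kappa>1$ is uniformly approximated on the interval, within $2\kappa^{-\Delta}/(\kappa-1)$, by a polynomial of degree $\Delta$ \cite[Theorem 8.2]{tref}. The ellipse of our interval that passes through $0$ has $\kappa=(e^{2B}+1)/(e^{2B}-1)$, and $|e^{-a\rho}|\le1$ inside it. So degree $\Delta=O(e^{2B}(B+\log(1/\zeta)))$ suffices. The dimension is at most $(K+1)^\Delta$, which gives the remaining row. \qed

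\textit{E. The bound cannot be made polynomial.} Corollary~\ref{cor:quasi} cannot be improved to $\poly(K,1/\epsilon)$, even for a learner that knows the family. We recall the hidden parity argument, which is standard for statistical queries \cite{feldman,ghru}.

Let $k=\min(N,\lfloor\log_2(1/\epsilon)\rfloor-2)\ge1$. Give each item a fresh fair bit. The user takes the first item of the slate, in index order, whose bit is $1$, and rejects the slate if there is none. In a second user, the bits of a secret $k$-set $S$ are conditioned to have odd sum. Both are of type 3 with $M=O(K)$. The probability of rejecting $S$ is $2^{-k}\ge4\epsilon$ for the first and $0$ for the second.

Reveal the bits only as they are read. The two runs can then be coupled until a single sample reads every bit of $S$. The number of bits read is dominated by a geometric variable. For uniformly random $S$, the coupling therefore fails at a given sample with probability at most $\sum_t2^{-t}\binom tk/\binom Kk=2/\binom Kk$. Success probability $0.9$ on all these users requires a budget of at least $0.4\binom Kk$ samples.

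\appendix
\section{Appendix}

\textbf{[Proof of Property~\ref{pr:closure}.]} (a) Replace each element of $V_i$ by its conditional expectation given the ranking. This map is linear, fixes every $f_{i,\omega}$, and does not increase $L^2$ norms.

(b) Add the index of the mixture component to the probability space. Multiply the space of component $t$ by the indicator of that component, and take the sum of these spaces. The error is an average of errors that are each at most $\eta$. Now apply (a).

(c) Write $\mu=\mu_1+\mu_2$ with $\mu_1=\min(\mu,M\mu')$. Then $\mu_2$ has mass at most $\gamma$. Add to the probability space a label that records which part was drawn, and multiply the space for $\mu'$ by the indicator of the first part. The first part contributes error at most $M\eta$, and the second at most $\gamma$. Now apply (a). \qed

\medskip
\textbf{[Proof of Property~\ref{pr:half}.]} Fix $i$ and $\omega\in\F_i$. Let $Z$ be the number of $j\in\omega\setminus\{i\}$ with $j\succ i$. The polynomial
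\[
\varphi(x)=\E_\mu\big[f_{i,o_i}\,x^Z\big]-\E_{\hat\mu}\big[f_{i,o_i}\,x^Z\big]
\]
is bounded by $2$ on the unit disc, and $\varphi(0)=p_\mu(i|\omega)-p_{\hat\mu}(i|\omega)$.

For $x\in[3/4,1]$, let $J$ keep each element of $\omega\setminus\{i\}$ independently with probability $1-x$. Then $f_{i,o_i}x^Z=\E_Jf_{i,o_i\cup J}$ for every ranking. The slate $o_i\cup J$ has more than $\lfloor N/2\rfloor$ items only if $|J|\ge(N-1)/2$. Since $\E\,3^{|J|}\le(3/2)^N$, this has probability at most $\sqrt3(\sqrt3/2)^N\le2e^{-N/8}$. Therefore $|\varphi|\le\beta':=\beta+2e^{-N/8}$ on $[3/4,1]$.

Let $c_0>0$ be the harmonic measure of the slit $[3/4,1]$, seen from $0$, in the unit disc with this slit removed. The function $\log|\varphi|$ is subharmonic, so the two-constants theorem \cite{ransford} gives $|\varphi(0)|\le(\beta')^{c_0}\,2^{1-c_0}$. \qed

\end{document}
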